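\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\e{\mathrm{e}}
\def\d{\partial}
\def\II{\mathbb{I}}
\def\KK{\mathbb{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sech}{sech}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{prop*}{Proposition}

\begin{document}

\title{Circular unitary ensemble of non-integer rank:\\
positivity of consecutive spacing distributions\\
and monotonicity of the gap probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparisons of the Riemann zeta zeros with the circular unitary ensemble insert a non-integer rank $N$ into its kernel. For such $N$ the kernel defines no point process on any arc. We prove that the joint density of $k$ consecutive spacings computed from it is nevertheless a probability density for every real $N>k$, and that it takes negative values for every non-integer $N\in(0,k)$. In particular, the gap-ratio distribution exists for all real $N>2$. The reason is that the resolvent kernel is strictly totally positive of order $m$ inside an arc whenever $N>m-1$, which we show by comparing the length of a plane curve with its winding. As an application, the probability of a gap of unfolded length $s>0$ increases strictly with $N>s$. Hence the unfolded spacing of Haar-distributed $\mathrm{U}(N)$ matrices increases with $N$ in convex order.
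\end{abstract}

\section{Introduction}
Dyson's circular unitary ensemble CUE$_N$ \cite{Dyson} is defined for positive integers $N$ only. Its use as a model of the Riemann zeta function at height $T$ \cite{KS}, however, calls for a rank that varies continuously. For the local statistics of the zeros the conjectured value is \cite{BBLM,FM,BFM}
\begin{align}
N_{\mathrm e}(T)=\frac{1}{\sqrt{12\Lambda}}\log\frac{T}{2\pi},\qquad \Lambda=1.57315\ldots.
\label{Neff}
\end{align}
A non-integer rank is harmless in the first terms of an expansion in $N^{-2}$. It also makes formal sense in the kernel and in the Tracy-Widom equations \cite{TW}, and this has been used to study the structure of the expansion \cite{FS1,FS2}.

A further step was taken in connection with the ratio of consecutive spacings, a standard diagnostic of quantum chaos \cite{OH,Atas}. Extending his treatment of the sine kernel \cite{N24}, Nishigaki \cite{N25} determined the joint density $P_{\mathrm c}$ of two consecutive spacings of CUE$_N$ and the gap-ratio density $P_{\mathrm r}$. He then compared the histogram of $P_{\mathrm c}$ for the zeros with ``CUE$_N$'' at $N=11.2975\ldots$. This raises the question of the present article: \emph{are the spacing distributions of CUE$_N$ probability distributions when $N$ is not an integer?} There is reason for doubt, because some correlation functions are then negative on every arc.

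We answer the question completely. For $N>0$, the joint density of $k$ consecutive spacings is nonnegative exactly on the set
\begin{align}
N\in\{1,2,\ldots,k\}\cup(k,\infty),
\label{Wallach}
\end{align}
and it has total mass one for $N>k$. Control of all real $N$ also allows us to differentiate in $N$, which yields an inequality for the ordinary CUE: at fixed unfolded length $s$, the gap probability $\mathcal E_N(s)$ increases with $N$. The closest earlier result is the identity of Forrester and Shen \cite{FS1},
\[
\mathcal E_N(s)=\mathcal E_\infty(s)-\frac{s^2}{12N^2}\,\mathcal E_\infty''(s)+\mathcal O(N^{-4}),
\]
which fixes the sign of the finite-size correction as $N\to\infty$ with $s$ fixed. Our inequality holds for all $0<s<N$.

Sets like (\ref{Wallach}), a finite progression followed by a half-line, are named after Gindikin and Wallach \cite{Gindikin,Wallach}. They govern entrywise powers of positive matrices \cite{FH} and powers of certain totally nonnegative kernels (see \cite{Khare}). Bhatia, Friedland and Jain \cite{BFJ} found the inertia of matrices built from $\sinh Nx/\sinh x$, the hyperbolic relative of our kernel. These works concern explicit kernels, whereas spacing densities involve a resolvent. Borodin and Olshanski \cite{BO} continued the Meixner and Laguerre ensembles in the number of particles, but their continuation is a point process and ours is not.

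The plan of the article is the following. Section 2 defines the J\'anossy densities at real rank and states the theorems. Section 3 proves positivity of the resolvent. Section 4 deduces (\ref{Wallach}) and shows that positivity at non-integer rank does not survive thinning. Section 5 proves monotonicity in $N$ and returns to the effective rank (\ref{Neff}).

\section{J\'anossy densities of CUE at real rank}
Throughout, $N>0$ is real and
\[
K(x,y)=\frac{1}{2\pi}\frac{\sin(N(x-y)/2)}{\sin((x-y)/2)}\quad(|x-y|<2\pi),\qquad
\rho_m(x_1,\ldots,x_m)=\det[K(x_i,x_j)]_{i,j=1}^m .
\]
This is the only analytic kernel whose Taylor coefficients are polynomials in $N$ and which agrees with the CUE$_N$ kernel at the integers. When the points coalesce,
\begin{align}
\frac{\rho_m(x_1,\ldots,x_m)}{\prod_{i<j}(x_i-x_j)^2}\longrightarrow
\prod_{j=0}^{m-1}\left\{\frac{(j!)^2}{(2j)!\,(2j+1)!}\,\frac{N}{2\pi}\prod_{l=1}^{j}(N^2-l^2)\right\}.
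\label{cluster}
\end{align}
Indeed, for integer $N$ the limit is a Hankel determinant of the moments of $N$ equally spaced frequencies, which is evaluated by the norms of the discrete Chebyshev polynomials \cite[Sect.\,2.8]{Szego}; and both sides are polynomials in $N$. If $N$ is not an integer and $m=\lceil N\rceil+1$, exactly one factor in (\ref{cluster}) is negative. Thus the $\rho_m$ are not the correlation functions of a point process on any arc, however short.

Let $I=[a_1,a_2]$ have length $\ell\in(0,2\pi)$. We write $\KK_I$ for the self-adjoint trace class operator on $L^2(I)$ with kernel $K$. Lemma \ref{spec} below shows that $\KK_I<\II$. Hence $\det(\II-\KK_I)>0$, and $(\II-\KK_I)^{-1}\KK_I$ has a real symmetric kernel $R(x,y)$, analytic near $I\times I$. The J\'anossy densities are defined by the usual series and summed by Fredholm's formula for minors \cite{Forrester}:
\begin{align}
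J_m(x_1,\ldots,x_m;I)&=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{I^n}d^ny\,\rho_{m+n}(x_1,\ldots,x_m,y_1,\ldots,y_n)\nonumber\\
&=\det(\II-\KK_I)\,\det[R(x_i,x_j)]_{i,j=1}^m .
\label{Jan}
\end{align}
Termwise differentiation gives
\begin{align}
\frac{\d}{\d a_j}J_m(x_1,\ldots,x_m;I)=-(-1)^jJ_{m+1}(x_1,\ldots,x_m,a_j;I).
\label{dJ}
\end{align}
The joint density of $k$ consecutive spacings is
\begin{align}
p_k(s_1,\ldots,s_k)=\frac{2\pi}{N}\,J_{k+1}(x_0,\ldots,x_k;[x_0,x_k]),\qquad s_i=x_i-x_{i-1},
\label{pk}
\end{align}
on the simplex $\Delta_k=\{s_i>0,\ s_1+\cdots+s_k<2\pi\}$. In the notation of \cite{N25}, $\tilde J_1(0;I)=(2\pi/N)J_1(0;I)$ and $P_{\mathrm c}(a_1,a_2)=p_2(-a_1,a_2)$.

\begin{thm}\label{T1}
Let $k\ge1$ be an integer and $N>0$ be real.
\begin{itemize}
\item[(i)] If $N>k$, then $p_k$ is a strictly positive probability density on $\Delta_k$, under which each $s_i$ has mean $2\pi/N$. For $k\ge2$, integration over $s_1$ or over $s_k$ gives $p_{k-1}$ almost everywhere.
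\item[(ii)] If $N\in\{1,\ldots,k\}$, then $p_k=0$ on $\Delta_k$.
\item[(iii)] If $N<k$ is not an integer, then $p_k$ takes negative values.
\end{itemize}
\end{thm}

The positivity in (i) comes from the following property of the resolvent.

\begin{thm}\label{T2}
Let $m\ge1$ be an integer, $N>m-1$ be real, and $I$ have length less than $2\pi$.
\begin{itemize}
\item[(i)] The matrix $[R(x_i,x_j)]_{i,j=1}^m$ is positive definite for distinct points of $I$, endpoints included.
\item[(ii)] $\det[R(x_i,y_j)]_{i,j=1}^m>0$ for interior points $x_1<\cdots<x_m$ and $y_1<\cdots<y_m$ of $I$.
\end{itemize}
\end{thm}

For the last theorem we unfold to unit mean spacing. Put $\mathcal E_N(s)=\det(\II-\KK_{[0,2\pi s/N]})$ for $0\le s<N$. For $N>1$ let $S_N=Ns_1/2\pi$, where $s_1$ has density $p_1$. The corresponding objects for the sine kernel are denoted by $\mathcal E_\infty$ and $S_\infty$.

\begin{thm}\label{T3}
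Fix $s>0$. As a function of real $N>s$, the rate $-\d_s\log\mathcal E_N(s)$ is strictly decreasing, and $\mathcal E_N(s)$ increases strictly to $\mathcal E_\infty(s)$. For $1<N<N'\le\infty$ and every convex $\Phi:\mathbb R\to\mathbb R$,
\[
\mathbb E[\Phi(S_N)]\le\mathbb E[\Phi(S_{N'})].
\]
\end{thm}

\section{Positivity of the resolvent}
\subsection{Preliminary}
For $\im u>0$ put
\begin{align}
\kappa_\pm(u)=\frac{\e^{\pm iNu/2}}{4\pi\sin(u/2)}=\frac{1}{2\pi i}\sum_{j\ge0}\e^{i((1\pm N)/2+j)u}.
\label{kappa}
\end{align}
Fix an open interval of length $2\pi$ containing $I$. In its $L^2$ space let $\Pi_\pm$ be the orthogonal projections onto the closed spans of $\{\e^{\pm i((N+1)/2+j)x}\}_{j\ge0}$. Functions on $I$ are extended by zero.

\begin{lem}\label{spec}
For $f\in L^2(I)$,
\begin{align}
\langle f,(\II-\KK_I)f\rangle=\|\Pi_+f\|^2+\|\Pi_-f\|^2.
\label{proj}
\end{align}
The eigenvalues of $\KK_I$ lie in $[-1,1)$.
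\end{lem}
\begin{proof}
By (\ref{kappa}), $\Pi_+$ has kernel $i\kappa_+(x-y+i0)=\frac12\delta(x-y)+i\,\mathrm{p.v.}\,\kappa_+(x-y)$, and $\Pi_-$ has the conjugate kernel. Their sum is $\delta(x-y)-K(x,y)$. This proves (\ref{proj}) and $-\II\le\KK_I\le\II$. If $\KK_If=f$, then $\Pi_+f=0$, so $\e^{-i(N+1)x/2}f$ has only negative Fourier modes. It also vanishes on an arc, so it is zero by the uniqueness theorem for Hardy spaces.
\end{proof}

Take distinct points $x_1,\ldots,x_m\in I$ and $c\in\mathbb R^m\setminus\{0\}$. Define a real function and a real measure on $I$ by
\[
g(x)=\sum_ic_iR(x,x_i),\qquad h(dy)=\sum_ic_i\delta_{x_i}(dy)+g(y)\,dy .
\]
The resolvent equation reads $g(x)=\int_IK(x,y)h(dy)$, and it continues $g$ analytically to a neighborhood of $I$. As is customary for integrable kernels \cite{IIKS}, we pass to Cauchy transforms,
\[
A(x)=\int_I\kappa_+(x-y)\,h(dy),\qquad B(x)=\int_I\kappa_-(x-y)\,h(dy)\qquad(\im x>0).
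\]
They have the following properties.

(a) By (\ref{kappa}), $\e^{-i(1+N)x/2}A$ and $\e^{-i(1-N)x/2}B$ are holomorphic functions of $\e^{ix}$ in the unit disc.

(b) $A$ and $B$ are analytic across the complementary arc $I'=(a_2,a_1+2\pi)$, and $B=\bar A$ on $I'$.

(c) Near $I$ we have $B=A-ig$. Since $\kappa_+(x-y)g(y)-g(x)/(2\pi(x-y))$ is analytic near $I\times I$,
\begin{align}
A(x)=\frac1{2\pi}\sum_i\frac{c_i}{x-x_i}+\frac{g(x)}{2\pi}\log\frac{x-a_1}{x-a_2}+(\text{analytic near }I).
\label{local}
\end{align}
In particular $A$ continues meromorphically from above across the interior of $I$, and the continuation depends continuously on $c$ and the $x_i$.

(d) \emph{$A$ is real on $I$.} Indeed, away from the $x_i$ the Plemelj formula gives $2\im A(x)=\int_IK(x,y)h(dy)-g(x)=0$. Thus
\begin{align}
A(x)=\mathrm{p.v.}\int_I\frac{\cos(N(x-y)/2)}{4\pi\sin((x-y)/2)}\,h(dy)\qquad(a_1<x<a_2).
\label{Areal}
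\end{align}

\subsection{Length identity}
Suppose that the $x_i$ are interior points. Take further interior points $y_1,\ldots,y_m$ and set
\[
w(x)=\prod_{i=1}^m\frac{\sin((x-x_i)/2)}{\sin((x-y_i)/2)},\qquad
G(x)=\int_{i\infty}^x wA^2\,dx',\qquad
\Sigma=\pi\sum_{a_1<x<a_2}\Res_x(wAg).
\]
The factor $w$ is a holomorphic function of $\e^{ix}$ in the disc. It is real on $I$ and positive on $I'$. By (a) and termwise integration,
\begin{align}
\e^{-i(N+1)x}G(x)\ \text{ is a holomorphic function of }\e^{ix}\text{ in the unit disc}.
\label{Gmono}
\end{align}
By (\ref{local}), $G$ is not identically zero and is continuous at $a_1$ and $a_2$. The basic case is $y_i=x_i$, for which
\begin{align}
w=1,\qquad\Sigma=\frac12\sum_{i,j}c_ic_jR(x_i,x_j).
\label{quad}
\end{align}

By (a), $wAB$ is $2\pi$-periodic and vanishes at $i\infty$. Its integral from $a_1$ to $a_1+2\pi$, passing above the poles, is therefore zero. On $I'$ the integrand is $w|A|^2=|G'|$. Near $I$ it is $G'-iwAg$. Since $wAg$ is real on $I$, the imaginary part of its integral over $I$ is $-\Sigma$. Taking real parts we obtain
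\begin{align}
\Sigma=\int_{I'}|G'|\,dx-\re\bigl(G(a_1)-G(a_2)\bigr).
\label{length}
\end{align}
So $\Sigma$ is the length of the plane curve $G(I')$ minus a horizontal displacement. We now show that this curve winds around the origin far enough for its length to exceed the displacement.

\subsection{Winding inequality}
On $I'$, off the discrete zero set of $G$, define
\[
\omega=|G'|-\max\bigl\{\,|\re G'|,\ \bigl|\,|G|'\,\bigr|\,\bigr\}\ \ge0 .
\]

\begin{lem}\label{wind}
If $N>m-1$, then $\Sigma\ge\int_{I'}\omega\,dx>0$. In the case (\ref{quad}) this remains true when endpoints of $I$ occur among the $x_i$.
\end{lem}
\begin{proof}
\emph{Step 1: the argument of $G$.} Assume first that the data are generic: every $c_i\neq0$, the $2m$ points $x_i,y_j$ are distinct, and $A(y_j)\ne0$. Then $G'=wA^2$ has exactly $2m$ poles on $I$, all simple. They cut $I$ into $2m+1$ pieces. On each piece $G'$ is real and does not change sign, so $G$ runs monotonically along a horizontal line. On the first piece $w>0$, so $\re G\to+\infty$ at the first pole.

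Let $\theta(x)$ be the argument of $G$ continued along the real axis, passing above these poles and above the zeros of $G$ on semicircles whose radii tend to zero. Near a pole $x_*$ we have $G=C\log(x-x_*)+\mathcal O(1)$ with $C\ne0$, so $\theta$ does not jump there. At a zero of $G$ it jumps downward. This is clear where $G$ is analytic. If $G(a_j)=0$, then (\ref{local}) gives $A\sim C(x-a_j)^p\log^q(x-a_j)$ with $C\neq0$, an integer $p\ge0$ and $q\in\{0,1\}$. Hence $G\sim C'(x-a_j)^{2p+1}\log^{2q}(x-a_j)$, and the jump is $-(2p+1)\pi$. These local forms also show that $G$ has finitely many zeros per period.

Normalize $\theta=0$ at the first pole. Along each piece $\theta$ gains at most $\pi$: if the horizontal line misses the origin, $\theta$ stays in an interval of length $\pi$, and otherwise $\theta$ is constant apart from downward jumps. One piece precedes the first pole and $2m$ pieces follow it, so
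\begin{align}
\theta(a_1-0)\ge-\pi,\qquad\theta(a_2+0)\le2m\pi .
\label{th1}
\end{align}
The argument principle applied to (\ref{Gmono}) shows that $\theta$ gains at least $2\pi(N+1)$ over a period. Since $N+1>m$,
\begin{align}
\theta(a_1+2\pi-0)\ge\theta(a_1-0)+2m\pi\ge(2m-1)\pi .
\label{th2}
\end{align}

\emph{Step 2: the length bound.} Let
\[
\tau(\theta)=\begin{cases}-1,&\theta\le(2m-1)\pi,\\ \cos\theta,&(2m-1)\pi\le\theta\le2m\pi,\\ 1,&\theta\ge2m\pi,\end{cases}
\qquad\psi(x)=|G(x)|\,\tau(\theta(x))\quad(x\in I').
\]
The function $\tau$ is nondecreasing. It satisfies $\tau\le\cos$ on $(-\infty,2m\pi]$ and $\tau\ge\cos$ on $[(2m-1)\pi,\infty)$. The function $\psi$ extends continuously to the closure of $I'$, because $\theta$ jumps only where $G=0$. From (\ref{th1}), (\ref{th2}) and $|G(a_1+2\pi)|=|G(a_1)|$,
\[
\psi(a_2)\le\re G(a_2),\qquad
\psi(a_1+2\pi)\ge|G(a_1)|\,\tau\bigl(\theta(a_1-0)+2m\pi\bigr)\ge\re G(a_1).
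\]
Away from the zeros of $G$, $\psi$ is locally Lipschitz and at each point equals one of $-|G|$, $\re G$, $|G|$. Hence $|\psi'|\le|G'|-\omega$ almost everywhere, and
\[
\re\bigl(G(a_1)-G(a_2)\bigr)\le\psi(a_1+2\pi)-\psi(a_2)\le\int_{I'}(|G'|-\omega)\,dx .
\]
Together with (\ref{length}) this gives $\Sigma\ge\int_{I'}\omega\,dx$.

\emph{Step 3: general data.} Generic data are dense. For interior points $\Sigma$ is continuous in the data, since it is a contour integral around all the poles. In the case (\ref{quad}) it is continuous up to the endpoints. When the data converge, $G$ and $G'$ converge pointwise on $I'$, so $\omega$ converges almost everywhere. Fatou's lemma extends $\Sigma\ge\int_{I'}\omega\,dx$ to all interior data, and then to the endpoint case.

\emph{Step 4: strictness.} Suppose $\omega=0$ almost everywhere. Then the product of the real-analytic functions $\im G'$ and $\im(\bar GG')$ vanishes on $I'$, so one of them vanishes identically. In either case $G'=wA^2$, and hence $A$, has constant argument on a subinterval. By (b), $B=\lambda A$ identically for a constant $\lambda$. By (c), both $(x-x_i)A$ and $(x-x_i)B$ tend to $c_i/2\pi$ as $x\to x_i$, so $\lambda=1$ and $g=0$. The resolvent equation now says that $\sum_ic_iK(x,x_i)=0$ identically in $x$. If $N$ is not an integer, the poles at $x_i+2\pi$ force $c=0$. If $N$ is an integer, then $N\ge m$, and $\sum_ic_i\e^{-i\nu x_i}=0$ for $N$ consecutive frequencies $\nu$ forces $c=0$ by the Vandermonde determinant. This contradicts $c\ne0$.
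\end{proof}

\subsection{Total positivity}
\begin{proof}[Proof of Theorem \ref{T2}]
Part (i) is Lemma \ref{wind} in the case (\ref{quad}). For (ii), suppose that the determinant vanishes. Then some $c\ne0$ gives $g(y_1)=\cdots=g(y_m)=0$. The zeros of $w$ cancel the poles of $A$, and the zeros of $g$ cancel the denominators of $w$. Thus $wAg$ has no poles and $\Sigma=0$, contrary to Lemma \ref{wind}. The set of pairs of increasing $m$-tuples is connected, and by (i) the determinant is positive when $y_i=x_i$. Hence it is positive throughout.
\end{proof}

In Section 5 we shall also use the case $m=1$, $c_1=1$ of Lemma \ref{wind}. For every $N>0$ and interior points $y\neq x_1$ it reads
\begin{align}
\sin\frac{y-x_1}{2}\;A(y)\,g(y)>0 .
\label{Ag}
\end{align}

\section{Fredholm determinant and probability distributions}
\subsection{Closing the arc}
The total mass of $p_k$ is decided by what happens as $\epsilon=2\pi-\ell$ tends to zero. Write
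\[
D(z;\ell)=\det\bigl(\II-(1-z)\KK_I\bigr)=\sum_{j\ge0}E_j(\ell)z^j .
\]
For non-integer $N$ the kernel has a pole at separation $2\pi$:
\begin{align}
K(2\pi-u,0)=\frac{\sin\pi N}{\pi u}+\mathcal O(1),\qquad
\tr\KK_I^2=2\int_0^\ell(\ell-u)K(u,0)^2du=\frac{2\sin^2\pi N}{\pi^2}\log\frac1\epsilon+\mathcal O(1).
\label{HS}
\end{align}

\begin{lem}\label{close}
Let $N$ be a non-integer and $n=\lfloor N\rfloor$. As $\epsilon\to0$, $E_j(\ell)\to0$ for every $j$, and $E_j(\ell)=o(\epsilon)$ for $j<n$.
\end{lem}
\begin{proof}
Center $I$ in $(-\pi,\pi)$. Let $\mathcal V$ be the $n$-dimensional space spanned by the bounded functions
\[
\Bigl(2\cos\frac x2\Bigr)^{N-n}\e^{i((n-1)/2-j)x}=(1+\e^{-ix})^{N-n}\,\e^{i((N-1)/2-j)x},\qquad0\le j<n .
\]
By the binomial series their frequencies lie in $(N-1)/2-\{0,1,2,\ldots\}$, so $\Pi_+\mathcal V=0$. Since $\mathcal V$ is closed under conjugation, $\Pi_-\mathcal V=0$ too. For $f\in\mathcal V$ and small $\epsilon$, (\ref{proj}) gives
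\[
\langle\chi_If,(\II-\KK_I)\chi_If\rangle=\sum_\pm\|\Pi_\pm(1-\chi_I)f\|^2\le2\epsilon\|f\|_\infty^2\le C\epsilon\|\chi_If\|^2,
\]
where $\chi_I$ is the indicator function of $I$. By the min-max principle the $n$ largest eigenvalues $\lambda_1,\ldots,\lambda_n$ of $\KK_I$ are $1-\mathcal O(\epsilon)$.

Factor $D=D_1D_2$ with $D_1=\prod_{i\le n}(1-\lambda_i+z\lambda_i)$. The coefficients of $D_1$ are bounded, and those of $z^j$ with $j<n$ are $\mathcal O(\epsilon)$. It therefore suffices to show that $D_2\to0$ uniformly near $z=0$.

The function $\lambda^{-2}\bigl(1-|(1-\xi\lambda)\e^{\xi\lambda}|^2\bigr)$ extends continuously to $\lambda=0$ with value $\re\xi^2$, and at $\xi=1$ it is positive for all $\lambda\in[-1,1]$. By compactness there are $r,b>0$ such that
\begin{align}
|(1-\xi\lambda)\e^{\xi\lambda}|\le\e^{-b\lambda^2}\qquad(-1\le\lambda\le1,\ |\xi-1|\le r).
\label{elem}
\end{align}
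Multiply this over the remaining eigenvalues, with $\xi=1-z$. As $\tr\KK_I=N\ell/2\pi$ is bounded, we get $|D_2|\le C\exp(-b\tr\KK_I^2)$ for $|z|\le r$. This tends to zero by (\ref{HS}).
\end{proof}

\subsection{Joint distribution of consecutive spacings}
\begin{proof}[Proof of Theorem \ref{T1}]
For integer $N$, part (i) is classical apart from strict positivity, which is covered below. Part (ii) holds because $K$ then has rank $N\le k$.

Let $f_k(\ell)$ be the integral of $p_k$ over the slice $s_1+\cdots+s_k=\ell$, with respect to $ds_1\cdots ds_{k-1}$. Applying $\d_\ell^2=-\d_{a_1}\d_{a_2}$ to the Fredholm series of $D$ and re-expanding in $z$, we find
\[
\frac{\d_\ell^2D(z;\ell)}{(1-z)^2}=\sum_{j\ge0}\frac{(z-1)^j}{j!}\int_{I^j}d^jy\,\rho_{j+2}(a_1,a_2,y_1,\ldots,y_j)
=\frac N{2\pi}\sum_{k\ge1}z^{k-1}f_k(\ell).
\]
Thus $F_k=\sum_{j<k}(k-j)E_j$, the coefficient of $z^{k-1}$ in $D/(1-z)^2$, satisfies
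\begin{align}
F_k''=\frac N{2\pi}f_k,\qquad F_k(0)=k,\qquad F_k'(0)=-\frac N{2\pi}.
\label{Fk}
\end{align}

Let $N<k$ be a non-integer. If $p_k\ge0$, then $F_k$ is convex, so $F_k(\ell)\ge k-N\ell/2\pi\ge k-N>0$. But $F_k\to0$ as $\ell\to2\pi$ by Lemma \ref{close}. This proves (iii).

Let $N>k$. Then $p_k>0$ by (\ref{Jan}), (\ref{pk}) and Theorem \ref{T2}(i) with $m=k+1$, so $F_k$ is convex. If $N$ is not an integer, then $k\le\lfloor N\rfloor$, and Lemma \ref{close} gives $F_k=o(\epsilon)$. By convexity $F_k(2\pi-0)=F_k'(2\pi-0)=0$. Integration of (\ref{Fk}) now yields
\begin{align}
\int_0^{2\pi}f_k\,d\ell=1,\qquad\int_0^{2\pi}\ell f_k\,d\ell=\frac{2\pi k}N,\qquad
F_k(\ell)=\frac N{2\pi}\int_\ell^{2\pi}(u-\ell)f_k(u)\,du .
\label{mass}
\end{align}
For $k\ge2$, (\ref{dJ}) and the positivity of $J_k$ give
\[
\int p_k\,ds_k=p_{k-1}-\frac{2\pi}N\lim_{a_2\uparrow x_0+2\pi}J_k(x_0,\ldots,x_{k-1};[x_0,a_2])\le p_{k-1}.
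\]
Both sides have total mass one, so they agree almost everywhere. The same holds for $s_1$ by reflection. By iteration each $s_i$ has density $p_1$, whose mean is $2\pi/N$.
\end{proof}

\subsection{Nearest-neighbor and gap-ratio distributions}
Let $N>2$ and let $(s_1,s_2)$ have density $p_2$. Integrating (\ref{dJ}) in both endpoints gives, for $a,b>0$ with $a+b<2\pi$,
\[
\tilde J_1(0;[-a,b])=1-\int_0^ap_1-\int_0^bp_1+\int_0^a\!\!\int_0^bp_2=\mathbb P(s_1>a,\ s_2>b).
\]
So the J\'anossy density keeps its probabilistic meaning. The functions studied in \cite{N25},
\[
P_{\mathrm{nn}}(t)=-\frac{d}{dt}\tilde J_1(0;[-t,t]),\qquad
P_{\mathrm r}(r)=\int_0^{2\pi/(1+r)}db\,b\,P_{\mathrm c}(-rb,b),
\]
are therefore the probability densities of $\min(s_1,s_2)$ and of $s_1/s_2$ for every real $N>2$.

More generally, let $N>k\ge2$. The two marginals of $p_k$ in Theorem \ref{T1}(i) agree, so the Markov chain of order $k-1$ with transition density $p_k/p_{k-1}$ has stationary law $p_{k-1}$. This gives a random spectrum on the line in which any $k$ consecutive spacings have exactly the law $p_k$. For non-integer $N$ no spectrum can achieve this with $k>N$.

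\subsection{Thinned spacing distribution}
In \cite{FM,BFM} the zeros are also compared with the CUE after each level has been retained independently with probability $\xi$. The spacing density is then $(2\pi/N\xi)\,\d_\ell^2\det(\II-\xi\KK_I)$. Property (d) in Section 3.1 requires $\xi=1$, and so does the conclusion.

\begin{prop*}
If $N>0$ is not an integer and $0<\xi<1$, then $\d_\ell^2\det(\II-\xi\KK_I)<0$ for some $\ell\in(0,2\pi)$.
\end{prop*}
\begin{proof}
The determinant equals $1$ at $\ell=0$. It tends to zero as $\epsilon\to0$, by (\ref{HS}) and the case $\xi=1$ of (\ref{elem}) applied to the eigenvalues of $\xi\KK_I$. If it were convex it would be at most $\epsilon/2\pi$. We show that it is at least $\epsilon^{1/4+o(1)}$.

Take $I=[\epsilon/2,2\pi-\epsilon/2]$. Let $\mathbb H$ have kernel $1/(\pi(u+u'))$ on $(\epsilon/2,1)$. Let $\mathbb L$ be the symmetric operator on $L^2(I)$ whose only nonzero blocks are $\sin(\pi N)\mathbb H$ between the points $x=2\pi-u$ and $y=u'$, and its transpose. By (\ref{HS}) the Hilbert-Schmidt norm $\|\KK_I-\mathbb L\|_2$ stays bounded.

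In the variable $\log u$, $\mathbb H$ is convolution by $1/(2\pi\cosh(\cdot/2))$ on an interval of length $\log(2/\epsilon)$. This function is positive and has Fourier transform $\sech\pi p$. Hence $\|\mathbb L\|\le1$ and $\tr\mathbb H^{2j}\le\log(2/\epsilon)\int_{\mathbb R}\sech^{2j}(\pi p)\,dp/2\pi$. For the regularized determinant this gives
\[
-\log{\det}_2(\II-\xi\mathbb L)\le\sum_{j\ge1}\frac{\tr\mathbb H^{2j}}j\le-\log\frac2\epsilon\int_{\mathbb R}\frac{dp}{2\pi}\log\tanh^2\pi p=\frac14\log\frac2\epsilon .
\]
Along $\mathbb L_t=(1-t)\mathbb L+t\KK_I$, $0\le t\le1$, we have $\|\mathbb L_t\|\le1$ and
\[
\bigl|\d_t\log{\det}_2(\II-\xi\mathbb L_t)\bigr|=\xi^2\bigl|\tr\bigl[\mathbb L_t(\II-\xi\mathbb L_t)^{-1}(\KK_I-\mathbb L)\bigr]\bigr|
\le\frac{\|\mathbb L_t\|_2\|\KK_I-\mathbb L\|_2}{1-\xi}=\mathcal O\bigl(\sqrt{\log(1/\epsilon)}\bigr).
\]
Since $\tr\KK_I$ is bounded, the lower bound follows.
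\end{proof}

\section{Finite-size corrections and Riemann zeta zeros}
\subsection{Monotonicity in the rank}
We compare two ranks by differentiating along the real ranks between them.\footnote{If $N'/N$ is an integer or infinite, the weak inequality $\mathcal E_N\le\mathcal E_{N'}$ has a short proof: the unfolded kernel of rank $N'$ is an average of unitary conjugates of that of rank $N$, and $\log\det$ is concave. This argument does not compare $N$ with $N+1$ for $N\ge2$.}
To shrink the arc we use an infinitesimal M\"obius map, under which the denominator of the kernel is covariant.

\begin{proof}[Proof of Theorem \ref{T3}]
Let $I=[0,\ell]$ with $\ell=2\pi s/N$. By (\ref{Jan}) and (\ref{dJ}),
\[
\sigma_N(s):=-\d_s\log\mathcal E_N(s)=\frac{2\pi}NR(0,0).
\]
The function $\gamma(x)=(x-\sin x)/(1-\cos x)$ increases strictly on $(0,2\pi)$, because the numerator of $\gamma'$ is $4\sin\frac x2\,(\sin\frac x2-\frac x2\cos\frac x2)>0$. Put
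\[
v(x)=\sin x+\gamma(\ell)(1-\cos x),\qquad
\eta(x)=x-v(x)=(1-\cos x)\bigl(\gamma(x)-\gamma(\ell)\bigr).
\]
Then $\eta(0)=\eta'(0)=\eta(\ell)=0$, and $\eta<0$ on $(0,\ell)$.

For small $t$ the map $\phi_t(x)=x-tv(x)$ takes $I$ onto $[0,(1-t)\ell]$, with $\phi_t'(0)=1-t$. At rank $N_t=N/(1-t)$ the image has the same unfolded length $s$. Pull the kernel $K^{(N_t)}$ of that rank back to $I$:
\[
K_t(x,y)=\sqrt{\phi_t'(x)\phi_t'(y)}\;K^{(N_t)}(\phi_t(x),\phi_t(y)).
\]
Resolvent kernels transform in the same way, so that of $K_t$ satisfies $R_t(0,0)=(N/2\pi)\,\sigma_{N_t}(s)$.

Every linear combination $v$ of $1$, $\cos x$, $\sin x$ obeys
\[
v'(x)+v'(y)=(v(x)-v(y))\cot\frac{x-y}2 .
\]
Hence the variations of the square root and of the denominator of $K_t$ cancel, leaving
\[
\dot K(x,y):=\d_tK_t(x,y)\big|_{t=0}=N\bigl(\eta(x)-\eta(y)\bigr)\frac{\cos(N(x-y)/2)}{4\pi\sin((x-y)/2)}.
\]
Take $m=1$, $x_1=0$, $c_1=1$ in Section 3.1. First-order perturbation of the resolvent gives $\d_tR_t(0,0)|_{t=0}=\iint\dot K(x,y)\,h(dx)\,h(dy)$. The pair of atoms contributes $\dot K(0,0)=N\eta'(0)/2\pi=0$. By symmetry, $\eta(0)=0$ and (\ref{Areal}), the rest equals $2N\int_I\eta Ag\,dx$. Since $\d_tN_t=N$ at $t=0$, we arrive at the exact formula
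\begin{align}
\frac{\d\sigma_N(s)}{\d N}=\frac{4\pi}N\int_0^\ell dx\,\eta(x)\,A(x)\,g(x).
\label{dsigma}
\end{align}
Letting $x_1\downarrow0$ in (\ref{Ag}) shows that $Ag\ge0$ on $(0,\ell)$. Near $x=0$ we have $Ag\sim R(0,0)/2\pi x>0$. As $\eta<0$, the right-hand side of (\ref{dsigma}) is strictly negative.

It follows that $\mathcal E_N(s)=\exp(-\int_0^s\sigma_N)$ increases strictly with $N$. Its limit is $\mathcal E_\infty(s)$, since the unfolded kernel converges uniformly to the sine kernel. Finally, set $\mathcal E_N(s)=0$ for $s\ge N$. For non-integer $N>1$, (\ref{mass}) with $k=1$ states that
\[
\mathbb E[S_N]=1,\qquad\mathbb E[(S_N-s)_+]=\mathcal E_N(s)\quad(s\ge0).
\]
The same identities are classical for integer $N$ and for $N=\infty$. Equal means, together with the ordering of $\mathbb E[(S-s)_+]$ for all $s$, characterize the convex order.
\end{proof}

Formula (\ref{dsigma}) can be tested at small $s$. There $g\approx N/2\pi$, $A\approx1/2\pi x$ and $\eta\approx x^2(x-\ell)/6$, so that $\d_N\sigma_N\approx-2\pi^2s^3/9N^3$. This agrees with the known expansion $\mathcal E_N(s)=1-s+(1-N^{-2})\pi^2s^4/36+\cdots$ \cite{TW,FS1}.

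\subsection{Effective rank}
The variance of the unfolded spacing is $V(N)=2\int_0^\infty\mathcal E_N(s)\,ds-1$. By Theorem \ref{T3} it is strictly increasing on $(1,\infty)$. By dominated convergence it is continuous and tends to the sine-kernel value $V(\infty)\approx0.180$. Since $0<S_N<N$ and $\mathbb E[S_N]=1$, we also have $V(N)\le N-1$. Hence every variance in $(0,V(\infty))$ belongs to exactly one real rank $N>1$. This defines an effective rank for any spectrum with such a spacing variance, without reference to an expansion in $N^{-2}$.

Our theorems concern the model and assert nothing about the zeta zeros themselves, but they show which comparisons are meaningful. By (\ref{Neff}), the law of $k$ consecutive spacings of CUE$_{N_{\mathrm e}}$ has a probability density on $\Delta_k$ exactly when
\[
T>2\pi\exp\bigl(k\sqrt{12\Lambda}\bigr).
\]
For two spacings the threshold is $T\approx3.7\times10^4$, far below the heights examined in \cite{N25}. Near the $10^{23}$rd zero, where $N_{\mathrm e}=11.2975\ldots$, the model provides a joint law for eleven consecutive spacings and for no more.

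We have not determined whether the mean of $\min(r,r^{-1})$ is also monotone in $N$, nor whether (\ref{Wallach}) has a counterpart for the circular orthogonal and symplectic ensembles.

\end{document}
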